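# Limits of One-Bit Distributed Detection with Ordered Transmissions under Clock Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-bit detector of Braca, Marano and Matta [1], each of $n$ sensors waits for a time that decreases with the informativeness of its sample, and the first to transmit decides for the network. Those authors asked whether clock offsets can destroy consistency, and how they change the error rate. We answer both questions, the second for their Gaussian model. We then determine how much can be recovered by any timer that is common to all sensors and does not depend on $n$.

For tail-dominant statistics and arbitrary data-independent offsets, either the original system is consistent or no such timer is. With iid uniform offsets of width $\Delta_n$, consistency holds exactly when $\Delta_n=o(n)$. For iid offsets with a log-concave density, every timer obeys a Kraft-type inequality. A construction matches it, up to constant factors, in symmetric models satisfying a regularity condition. With Gaussian observations and iid Gaussian offsets, the logarithmic error rate of the original system drops from order $(\log n)^{1/2}$ to $(\log n)^{1/6}$. In that setting an error $e^{-E_n}$, with $E_n\uparrow\infty$, is attainable by some timer if and only if $\sum_n E_n^2/(n(\log n)^{3/2})<\infty$.

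## I. Introduction

A sensor network can use time to locate its best measurement. Each node starts a timer whose duration decreases with the quality of its sample, and the first transmission silences the others. One message is spent, and no node needs to know how many nodes are present.

This mechanism relies on the clocks. As the network grows, the best samples become more extreme and their delays crowd near zero. The earliest clocks also become more extreme, so a node may win because of its clock rather than its sample. A designer can respond by spreading out the delays of the good samples. However, a delay cannot be negative, and a timer meant for networks of every size has infinitely many levels of quality to separate within a finite interval. This paper quantifies the resulting limit on detection performance.

### A. Related work & motivations

Blum and Sadler [2] introduced ordered transmissions for detection, following earlier work on censoring [3]. Braca, Marano and Matta [1] kept only the first message. For synchronized sensors they proved consistency under tail conditions, and they obtained a miss probability bound of about $\exp(-\mathrm{SNR}\sqrt{2\log n})$ for Gaussian observations. They also simulated uniform clock offsets. In [1, Sect. IV-E] they left open the effect of the offset width on the rate, and whether some width makes the test inconsistent. That is the work closest to ours.

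Timer design has been studied for best-node selection, with a known number of nodes [4] and with a prior on that number [5]. The impairment in those works is the collision of nearly simultaneous packets.

Selection by a noisy score appears in other fields. The contrast between light-tailed and heavy-tailed noise is central to [6] and [7]. The tail condition in our Corollary 1 is Gnedenko's condition for the stability of extremes [8]. Rates for selecting a bounded reward in Gaussian noise are given in [9], and the view of selection noise as an exponential tilt appears in [10]. These analyses take the score as given, whereas our lower bounds range over all timers. To our knowledge the resulting inequality and integral tests are new. We call the inequality Kraft-type by analogy with the constraint on the lengths of a prefix code [11].

### B. Main results & organization

Theorem 1 characterizes the offsets under which consistency is possible. Theorem 2, the main result, is a lower bound for all common timers under iid log-concave offsets. It holds even if the receiver knows $n$, all the offsets and the winner's unquantized sample. Theorem 3 matches it with a single bit in symmetric regular models.

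For Gaussian observations and iid offsets, Theorems 4 and 5 give the following picture, where $P_n$ is the average error probability.

| Offsets | Timer | Order of $\log(1/P_n)$ |
|---|---|---|
| none, or uniform of any fixed width | $1/\lvert x\rvert$, as in [1] | $(\log n)^{1/2}$ |
| Gaussian | $1/\lvert x\rvert$ | $(\log n)^{1/6}$ |
| Gaussian | $1/\log(e+\lvert x\rvert)$ | $(\log n)^{1/4}/\log\log n$ |
| Gaussian | any common timer independent of $n$ | $o((\log n)^{1/4})$ |

Section II sets up the model, Section III states the general theorems, Section IV applies them, and Section V concludes. The longer proofs are in the appendices.

## II. Problem statement

### A. Preliminaries

There are $n\ge2$ sensors. Under $\mathcal H_j$, $j=0,1$, their observations $X_i$ are iid with a density $f_j$ that is positive on $\mathbb R$, and probabilities are written $\mathbb P_j$. Sensor $i$ also has a private uniform seed $V_i$ and a real clock offset $U_i$. The observations, the seeds and the offset vector are mutually independent. Only the law of the observations depends on the hypothesis.

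Logarithms are natural. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if the ratio stays between positive constants.

Symbols $\mathbb P,\mathbb E$ without a subscript refer to observations drawn from $f=(f_0+f_1)/2$. Put
$$\ell(x)=\log\frac{f_1(x)}{f_0(x)},\qquad p(x)=\frac1{1+e^{|\ell(x)|}} .$$
Thus $p(x)$ is the posterior error of a sample $x$ under equal priors, and $\min(f_0,f_1)=2pf$. For $m\ge1$ define the quantile
$$\varepsilon(m)=\inf\{u:\ \mathbb P(p(X)\le u)\ge1/m\}>0 .$$
Using the seed to split atoms, each sensor can compute a *rank* $R$, uniform on $(0,1)$ under $\mathbb P$, such that $p(X)=\varepsilon(1/R)$ almost surely.

**Definition 1** *(Symmetric and regular models).* The model is *symmetric* if $|\ell(X)|$ has the same law under both hypotheses. It is *regular* if, for some $A\ge1$ and $\kappa\ge0$,
$$\varepsilon(m')\le A\,(m/m')^{\kappa}\,\varepsilon(m),\qquad 1\le m'\le m. \tag{1}$$
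◇

The shift-in-mean models of [1, Theorem 3] are symmetric. In a symmetric model, $m\ge2$ synchronized sensors ordered by $|\ell|$ have average error $\mathbb E\,\varepsilon(1/\min_iR_i)$. This is at least $\varepsilon(m)/4$, and under (1) it is $O(\varepsilon(m))$. Hence $\varepsilon(m)$ serves as the synchronous benchmark.

### B. Detector design

**Definition 2** *(Timer and decision rule).* A *timer* is a measurable function $\tau(x,v)\in[0,\infty]$, not almost surely infinite, that is common to all sensors and does not depend on $n$. Sensor $i$ fires at time
$$S_i=\tau(X_i,V_i)+U_i .$$
The *winner* is the sensor with the smallest finite $S_i$, with ties resolved by index. A *decision rule* is any function of $n$, all the offsets, and the winner's index, observation and seed (or the fact that there is no winner). ◇

We write $\alpha_n$ and $\beta_n$ for the false alarm and miss probabilities, and $P_n=(\alpha_n+\beta_n)/2$. A system is *consistent* if $P_n\to0$. The $r$-quantile of the delay under $\mathbb P$ is $q(r)$, and $q_0=q(0^+)<\infty$ is its essential infimum.

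The timers of [1] do not depend on $n$, and this restriction is essential to our asymptotic lower bounds. With $n$ known and no limit on delay, one could stretch the timer until the offsets were negligible.

The *MO (modulus ordered) system* of [1] uses a statistic $Z=T(X)$ and the timer $1/|Z|$. As in the offset experiment of [1], we use the zero threshold: the decision is $\mathcal H_1$ when the winner has $Z>0$. The absence of a winner counts as an error.

**Definition 3** *(Tail dominance, after [1]).* The statistic $Z$ is *tail dominant* if it has no atom except possibly at zero and, as $z\to\infty$,
$$\frac{\mathbb P_1(Z<-z)}{\mathbb P_1(Z>z)}\to0,\qquad \frac{\mathbb P_0(Z>z)}{\mathbb P_0(Z<-z)}\to0,$$
with both denominators positive for every $z$. ◇

## III. Asymptotic analysis

### A. Relevant extreme value background

We begin with a standard identity for order statistics.

**Lemma 1** *(Mark of the winner).* Let $(S_i,Y_i)$, $i\le n$, be iid, with $Y_i\in[0,1]$ and $S_i$ finite with continuous cdf $F$. Let $\eta(y)$ be the mean of $Y_1$ given $F(S_1)\le y$. Then the mark $Y_i$ of the smallest $S_i$ has mean $\mathbb E\,\eta(B_n)$, where $B_n$ has density $n(n-1)y(1-y)^{n-2}$ on $(0,1)$. ◇

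*Proof:* The variable $\min_{i\ge2}F(S_i)$ has density $(n-1)(1-y)^{n-2}$. Given that it equals $y$, sensor 1 contributes $y\eta(y)$. Integrate and multiply by $n$. ∎

The Beta integral gives
$$\mathbb E(nB_n)^{-1}=1,\qquad \mathbb E(nB_n)^\kappa\le\Gamma(2+\kappa)\quad(\kappa\ge0). \tag{2}$$

Our lower bounds use the usual maximal coupling. Run the experiments under $\mathcal H_0$ and $\mathcal H_1$ with the same offsets and seeds. Independently for each sensor, couple the two observations so that they coincide and lie in $dx$ with probability $2p(x)f(x)\,dx$. If the decision rule receives the same input in both experiments, it errs in one of them. So $2P_n$ is at least the probability of that event.

When the offsets are iid with a continuous cdf $G$, put
$$F(t)=\mathbb E\,G(t-\tau),\qquad W(t)=\mathbb E[p(X)G(t-\tau)],\qquad \eta(F(t))=\frac{W(t)}{F(t)} . \tag{3}$$
This defines $\eta(y)$ for $0<y<\mathbb P(\tau<\infty)$.

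**Lemma 2** *(Error of an arbitrary rule).* For iid continuous offsets, if $P_n<1/8$ then $\eta(1/(2n))$ is defined and is at most $6P_n$. ◇

*Proof:* If $\mathbb P(\tau<\infty)\le1/(2n)$, then neither experiment has a winner with probability at least $(1-1/n)^n\ge1/4$. This would give $P_n\ge1/8$. We may therefore choose $t$ with $F(t)=1/(2n)$.

A sensor has coinciding observations and fires by time $t$ with probability $2W(t)$. It fires by time $t$ in at least one experiment with probability at most $2F(t)=1/n$. Hence
$$2P_n\ge n\cdot2W(t)\,(1-1/n)^{n-1}\ge e^{-1}\eta(1/(2n)).\qquad∎$$

We call the offsets *log-concave* if they are iid with a log-concave density $g$ that does not depend on $n$. Their cdf $G$ is then log-concave as well [12]. For $L>1$ set
$$v_L=G^{-1}(1/L),\qquad a(L)=\frac1{L\,g(v_L)} .$$
This $a(L)$ is the classical scale constant for the earliest of $L$ clocks. It equals $\Delta/L$ for uniform offsets of width $\Delta$. For Gaussian offsets of standard deviation $s$, we have $a(L)\sim s/\sqrt{2\log L}$.

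The concave function $\log G$ has slope $1/a(L)$ at $v_L$. Consequently $a$ is nonincreasing, and for $u\ge0$,
$$G(v_L+u)\le e^{u/a(L)}/L, \tag{4}$$
$$G(t-u)\le e^{-u/a(L)}\,G(t)\qquad(t\le v_L). \tag{5}$$

### B. Detection asymptotic properties

Let $K_n(c)$ be the number of sensors with $U_i\le\min_kU_k+c$. Consistency depends only on whether many clocks are nearly tied for first place.

**Theorem 1** *(Consistency).* Let the offset vector have an arbitrary law for each $n$. For every timer and every $c>0$ there is $\pi_c\in(0,1]$ such that, for all $n$ and all decision rules,
$$2P_n\ge\mathbb E\,\pi_c^{K_n(c)}. \tag{6}$$
If $Z$ is tail dominant, the following are equivalent:

i) $K_n(c)\to\infty$ in probability for every $c>0$;

ii) the MO system based on $Z$ is consistent;

iii) some timer, with some decision rule, is consistent. ◇

*Proof:* See Appendix A.

**Corollary 1** *(Tolerable offsets).* Let $Z$ be tail dominant.

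a) For iid uniform offsets of width $\Delta_n$, the MO system is consistent if and only if $\Delta_n/n\to0$.

b) For iid offsets with a fixed continuous cdf $G$, it is consistent if and only if the offsets are bounded below, or $G(t-c)/G(t)\to0$ as $t\to-\infty$ for every $c>0$.

c) If one clock leads all the others by a fixed positive amount, no timer is consistent. ◇

*Proof:* See Appendix A.

Part a) settles the consistency question of [1]: no fixed width destroys convergence. Part c) shows that boundedness of the offsets alone does not suffice.

We turn to rates, and ask whether $mL(m)$ unsynchronized sensors can do the work of $m$ synchronized ones for a whole range of $m$. In such a network, about $L(m)$ sensors have rank below $1/m$. Informally, they need a head start of about $a(L(m))\log2$ to compete with a group twice as large. The next theorem shows that these head starts must be added up.

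**Theorem 2** *(Kraft-type inequality).* Let the offsets be log-concave. Fix $0<\lambda<1$ and put $c=((1-\lambda)/8)^{1/(1-\lambda)}$. Let $1\le m_0<M\le\infty$, and let $L:[m_0,M)\to[2,\infty)$ be nondecreasing. Consider any timer and decision rule. Suppose that for every $m\in[m_0,M)$ there is an integer $n$ with
$$2\le n\le mL(m),\qquad P_n\le\varepsilon(m/c)/12 . \tag{7}$$
Then
$$\lambda\int_{m_0}^M a(L(m))\,\frac{dm}m\ \le\ q(1/m_0)-q_0 . \tag{8}$$
◇

*Proof:* See Appendix B.

The theorem requires neither symmetry nor regularity, and the timer need not be monotone. The right side of (8) is at most $D$ for a timer with values in $[0,D]$. For every timer it is finite once $m_0$ is large.

**Theorem 3** *(A matching timer).* Let the offsets be log-concave, and let the model be symmetric and satisfy (1). Fix $\lambda>1+\kappa$ and $1<M\le\infty$. Let $L:[1,M)\to[2,\infty)$ be nondecreasing, with
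$$\mathcal I=\int_1^Ma(L(m))\,\frac{dm}m<\infty .$$
Give a sensor of rank $r$ the delay
$$q(r)=\lambda\int_{\min(1/r,\,M)}^{M}a(L(u))\,\frac{du}u\ \in[0,\lambda\mathcal I], \tag{9}$$
and let the winner decide $\mathcal H_1$ when $\ell(X)\ge0$. Then
$$P_n\le C\,\varepsilon(m)\qquad\text{for all }m\in[1,M)\text{ and }n\ge mL(m),$$
where $C$ depends only on $A$, $\kappa$ and $\lambda$. ◇

*Proof:* See Appendix C.

*Remark.* For Gaussian observations, (1) holds with every $\kappa>0$ (Appendix E). The coefficient $\lambda$ can then be taken arbitrarily close to $1$ in both theorems, at the price of constant factors in the error.

**Corollary 2** *(Integral test).* Consider log-concave offsets, a symmetric regular model, and a nondecreasing $L:[1,\infty)\to[2,\infty)$. If
$$\int_1^\infty a(L(m))\,\frac{dm}m \tag{10}$$
converges, some one-bit system has $P_{\lfloor mL(m)\rfloor}=O(\varepsilon(m))$ as $m\to\infty$. If it diverges, no timer and decision rule have $P_{\lfloor mL(m)\rfloor}=o(\varepsilon(m))$. ◇

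*Proof:* For the first claim, apply Theorem 3 at $m/2$ and use (1). For the second, (1) gives $\varepsilon(m/c)\ge c^\kappa\varepsilon(m)/A$. An error $o(\varepsilon(m))$ would therefore satisfy (7) for all large $m$, contradicting (8). ∎

## IV. Applications

### A. Gaussian observations

Let $X_i$ be Gaussian with standard deviation $\sigma$, and with mean $-\theta_0<0$ under $\mathcal H_0$ and $\theta_1>0$ under $\mathcal H_1$. We first let the winner report the sign of its sample. Put $\mu=\theta_1/\sigma$ and
$$\beta^*(m)=\exp\big(-2\mu^2-2\mu\sqrt{2\log m}\,\big).$$

**Theorem 4** *(Exact rates).*

i) Use the timer $1/|x|$. Without offsets, $\beta_n\sim\beta^*(n)$. With iid uniform offsets of width $\Delta_n$, where $\inf_n\Delta_n>0$ and $\Delta_n/n\to0$,
$$\beta_n\sim\beta^*(n/\Delta_n).$$

ii) Let the offsets be iid Gaussian with fixed standard deviation $s>0$. Use a timer $\tau(|x|)$, where $\tau$ is convex and $C^2$ on $(0,\infty)$ and $\tau'<0$. Assume that $\tau(x)\to0$ and $x\tau''(x)/|\tau'(x)|\to\rho<\infty$ as $x\to\infty$. Then
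$$\beta_n\sim\exp(-2\theta_1x_n/\sigma^2),$$
where $x_n$ is the unique positive solution of $s\,x=\sigma^2|\tau'(x)|\sqrt{2\log n}$.

The same formulas hold for $\alpha_n$, with $\theta_0$ in place of $\theta_1$. ◇

*Proof:* See Appendix D.

Part i) answers the rate question in the setting simulated in [1]. For fixed $\Delta$ we have $\beta^*(n/\Delta)\sim\beta^*(n)$, so the errors with and without offsets are asymptotically equal. The degradation observed in [1] is a finite-size effect.

Gaussian offsets behave differently, however small $s$ is. For the timer $1/|x|$, part ii) gives
$$\beta_n\sim\exp\big(-2\mu(\sigma s)^{-1/3}(2\log n)^{1/6}\big).$$
The timer $1/\log(e+|x|)$ also needs no knowledge of the parameters, and it gives
$$\log\frac1{\beta_n}\sim\frac{8\mu}{\sqrt s}\,\frac{(2\log n)^{1/4}}{\log\log n}.$$
The next theorem says exactly how much further one can go.

**Theorem 5** *(All attainable rates).* Let the observations be Gaussian as above, and let the offsets be iid Gaussian with fixed $s>0$. Let $E_n$ be positive, nondecreasing and unbounded. Some timer and decision rule achieve $P_n\le e^{-E_n}$ for all large $n$ if and only if
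$$\sum_{n\ge2}\frac{E_n^2}{n(\log n)^{3/2}}<\infty . \tag{11}$$
When (11) holds, one bit suffices. Moreover, every timer and decision rule satisfy $\log(1/P_n)=o((\log n)^{1/4})$. ◇

*Proof:* See Appendix E.

For example, $E_n=(\log n)^{1/4}/(\log\log n)^b$ is attainable exactly when $b>1/2$.

### B. An example with polynomial error decay

Let $f_1(x)=\frac23e^{-x}$ for $x\ge0$ and $f_1(x)=\frac23e^{2x}$ for $x<0$, and let $f_0(x)=f_1(-x)$. Then $\ell(x)=x$, the model is symmetric, and $\varepsilon(m)\asymp1/m$. A synchronized network has error of order $1/n$. Below we specify $L(m)$ only for large $m$.

Under iid uniform offsets of fixed width, (10) is a multiple of $\int dm/(mL(m))$. Taking $L(m)=(\log m)^b$ in Theorem 3 gives $P_n=O((\log n)^b/n)$ for any chosen $b>1$. Taking $L(m)=\log m\,\log\log m$ in Corollary 2 shows that $P_n=O((\log n)/n)$ is impossible. In this model, arbitrarily narrow uniform offsets cost every timer an unbounded factor.

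Under iid Gaussian offsets, take $L(m)=\exp\{(\log m)^2(\log\log m)^{2b}\}$ with $b>1$. Theorem 3 then gives
$$P_n=O\Big(\exp\big\{-\sqrt{\log n}\,/(\log\log n)^b\big\}\Big).$$
The value $b=1$ is impossible, by Corollary 2 with $L(m)=\exp\{(10\log m\,\log\log m)^2\}$.

The loss of polynomial decay is not peculiar to this example. For any positive densities $f_0,f_1$ and iid Gaussian offsets, (6) gives
$$2P_n\ge\pi_c\,nG(v_n-c)(1-1/n)^{n-1}=\exp\big\{-(c/s+o(1))\sqrt{2\log n}\big\}.$$
Since $c$ is arbitrary, every system has $\log(1/P_n)=o(\sqrt{\log n})$.

### C. Networks of random size

As in [1], let the active sensors be $1,\dots,N$, where $N$ may depend on the observations. Assume that $N/\nu$ converges in probability, under each hypothesis, to a positive random variable as $\nu\to\infty$. Take the MO system with iid offsets of a fixed continuous law. For $2\le n_0\le n_1$, its miss probability is at most
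$$\mathbb P_1(N\notin[n_0,n_1])+(n_1/n_0)\,\beta_{n_0}.$$

To see this, suppose $n_0\le N\le n_1$. A wrong winner $i\le n_1$ must beat a fixed set of $n_0-1$ other sensors among the first $n_0$. For each $i$, this has $1/n_0$ times the probability of a wrong winner in a network of size $n_0$. If there is no winner, there is none among the first $n_0$ sensors either.

The false alarm probability is bounded in the same way. Taking $n_0$ and $n_1$ to be small and large multiples of $\nu$ extends the sufficiency part of Corollary 1 b) to these networks.

### D. More than one message

Suppose the receiver sees the first $k$ messages, with $k$ fixed and no resetting of timers or clocks. For $n\ge k$, the coupling in Lemma 2 gives
$$2P_n\ge\binom nk(2W(t))^k(1-1/n)^{n-k}\ge e^{-1}\big(\eta(1/(2n))/k\big)^k .$$
Appendix B uses the error bound in (7) only to obtain $\eta(1/(2n))\le\varepsilon(m/c)/2$. So Theorem 2 remains valid if that bound is replaced by $P_n\le(\varepsilon(m/c)/(2k))^k/6$ with $n\ge k$. Replacing $8d^2$ by $8k^2d^2$ in Appendix E then shows that criterion (11) is unchanged.

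## V. Summary

For tail-dominant statistics, the detector of [1] is consistent under every pattern of data-independent offsets that any common, size-independent timer can tolerate. Its rate can be far from the best one. With Gaussian observations and offsets, redesigning the timer raises the power of $\log n$ in the error exponent from $1/6$ to $1/4$, up to iterated logarithms, and (11) marks the exact boundary.

Our matching construction assumes a symmetric regular model and iid log-concave offsets. Sharp rates outside that class are not determined here. As in [1], we have treated the halting signal as instantaneous.

## Appendix A: Proof of Theorem 1 and Corollary 1

*Inequality (6).* Put $\pi_c=2\,\mathbb E[p(X);\,\tau<q_0+c]$, which is positive. Use the coupling and condition on the offsets. With probability $\pi_c^{K_n(c)}$, each of the $K_n(c)$ leading sensors has coinciding observations and a delay below $q_0+c$.

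On this event, the sensor with the earliest clock fires before $\min_kU_k+q_0+c$. Every sensor outside the leading group fires after that time, in both experiments. The winner and its data are therefore the same in both, which proves (6).

*iii) implies i).* By (6), $\mathbb P(K_n(c)\le k)\le2P_n/\pi_c^k\to0$ for every $k$.

*i) implies ii).* Work under $\mathcal H_1$, with $\tau=1/|Z|$, and fix $\zeta>0$. By tail dominance there is $c>0$ such that
$$\mathbb P_1(Z<0,\ \tau<u)\le\zeta\,\mathbb P_1(\tau<u)\qquad\text{for all }u\le2c. \tag{12}$$
Condition on the offsets and on all sensors other than $i$. Up to a null set, sensor $i$ wins with a delay below $2c$ exactly when $\tau_i<u$, where
$$u=\min\{2c,\ \min_{k\ne i}S_k-U_i\}.$$
Apply (12), average, and sum over $i$. The probability of a wrong winner with delay below $2c$ is then at most $\zeta$.

If one of the $K_n(c)$ leading sensors has delay below $c$, it fires before $\min_kU_k+2c$. In that case a winner exists and its delay is below $2c$. Hence
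$$\beta_n\le\zeta+\mathbb E\big(1-\mathbb P_1(\tau<c)\big)^{K_n(c)} .$$
Since $\mathbb P_1(\tau<c)>0$, the last term vanishes under i). Thus $\beta_n\to0$, and likewise $\alpha_n\to0$.

Finally, ii) trivially implies iii). ∎

*Corollary 1 a).* The gap between the first and the $k$th smallest offsets has mean $(k-1)\Delta_n/(n+1)$. Markov's inequality gives i) when $\Delta_n/n\to0$. For $\Delta_n>1$ we have $\mathbb P(K_n(1)=1)=(1-1/\Delta_n)^n$. This stays away from zero along any subsequence on which $\Delta_n/n$ does.

*Corollary 1 b).* If the offsets have a finite lower endpoint, the number within $c$ of it tends to infinity, so i) holds. Assume instead that $G>0$ everywhere.

Suppose the ratio tends to zero. Fix $J>0$ and choose $t_n$ with $G(t_n)=J/n$. Then $nG(t_n-c)\to0$, so with probability tending to one no offset is below $t_n-c$. On that event, $K_n(c)$ is at least the number of offsets below $t_n$, which is asymptotically Poisson with mean $J$. Since $J$ is arbitrary, i) follows.

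Suppose instead that $G(t-c)\ge\zeta G(t)$ along a sequence $t\to-\infty$, for some $c,\zeta>0$. With $n=\lfloor1/G(t)\rfloor$,
$$\mathbb P(K_n(c)=1)\ge nG(t-c)(1-G(t))^{n-1}\ge\zeta/(2e),$$
so i) fails.

*Corollary 1 c).* Here $K_n(c)=1$ for all small $c$. ∎

## Appendix B: Proof of Theorem 2

We may assume $q(1/m_0)<\infty$. Note that $c\le1/8$ and $c^{1-\lambda}/(1-\lambda)=1/8$. The main step is the following claim: for each $m\in[m_0,M)$ there is a finite $m'\ge m/c$ with
$$q(1/m)-q(1/m')\ge\lambda\,a(L(m))\log(m'/m). \tag{13}$$

Take $n$ as in (7). Since $P_n\le1/24$, Lemma 2 provides a time $t$ with
$$F(t)=\frac1{2n},\qquad W(t)\le\frac{\varepsilon(m/c)}{4n}.$$
Let $w(r)=G(t-q(r))$. This is the nonincreasing rearrangement of the random variable $G(t-\tau)$, so $\int_0^1w=1/(2n)$.

The event $\mathcal A=\{p(X)<\varepsilon(m/c)\}$ has probability at most $c/m$. Also,
$$\mathbb E[G(t-\tau);\mathcal A^c]\le\frac{W(t)}{\varepsilon(m/c)}\le\frac1{4n}.$$
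An event of probability at most $c/m$ contributes at most $\int_0^{c/m}w$ to the mean of $G(t-\tau)$. Therefore
$$\int_0^{c/m}w\ \ge\frac1{4n},\qquad\int_{c/m}^1w\ \le\frac1{4n}. \tag{14}$$

Put $\Lambda=n/m\le L(m)$. Since $w\le1$, the first inequality in (14) gives $\Lambda\ge1/(4c)\ge2$. Since $w$ is nonincreasing, the second gives
$$w(1/m)\le\frac{m}{4n(1-c)}<\frac1\Lambda .$$
Hence $t-q(1/m)\le v_\Lambda$.

Suppose that $q(1/m)-q(r)\le\lambda a(\Lambda)\log\frac1{mr}$ for every $r\in(0,c/m]$. Then (4) yields $w(r)\le(mr)^{-\lambda}/\Lambda$ on that interval, and so
$$\int_0^{c/m}w\le\frac{c^{1-\lambda}}{(1-\lambda)\,m\Lambda}=\frac1{8n}.$$
This contradicts (14), so the supposition fails at some $r\le c/m$. Taking $m'=1/r$ and using $a(\Lambda)\ge a(L(m))$ proves (13).

Because $a(L(\cdot))$ is nonincreasing, the right side of (13) is at least
$$\lambda\int_m^{\min(m',M)}a(L(u))\,\frac{du}u .$$
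Start at $m_0$ and iterate $m\mapsto m'$ while $m<M$. Each step multiplies $m$ by at least $8$, so the resulting intervals cover $[m_0,M)$. The left sides of (13) telescope to at most $q(1/m_0)-q_0$. This proves (8). ∎

## Appendix C: Proof of Theorem 3

By symmetry, the rank is uniform under both hypotheses. The probability $\omega(x,v)$ that a sensor holding $(x,v)$ wins is therefore the same under $\mathbb P_0$, $\mathbb P_1$ and $\mathbb P$. Thus
$$P_n=\frac n2\iint\min(f_0,f_1)\,\omega\,dx\,dv=n\,\mathbb E[p(X)\omega(X,V)]=\mathbb E\,\eta(B_n).$$
The last step is Lemma 1 with $Y_i=p(X_i)$, and $\eta$ is as in (3).

Fix $m\in[1,M)$ and put $t_m=q(1/m)+v_{L(m)}$. Sensors of rank at most $1/m$ have delay at most $q(1/m)$. Hence
$$F(t)\ge G(t-q(1/m))/m\quad\text{for all }t,$$
and in particular $F(t_m)\ge1/(mL(m))$.

For $r\ge1/m$, formula (9) and the monotonicity of $a(L(\cdot))$ give
$$q(r)-q(1/m)\ge\lambda\,a(L(m))\log(rm).$$
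By (5), for $t\le t_m$,
$$G(t-q(r))\le(rm)^{-\lambda}G(t-q(1/m))\le(rm)^{-\lambda}\,mF(t).$$
Split $W(t)=\int_0^1\varepsilon(1/r)G(t-q(r))\,dr$ at $r=1/m$ and apply (1):
$$W(t)\le\varepsilon(m)F(t)\Big(1+Am\int_{1/m}^\infty(rm)^{\kappa-\lambda}dr\Big)=C_1\varepsilon(m)F(t),$$
where $C_1=1+A/(\lambda-\kappa-1)$. We have shown that
$$\eta(y)\le C_1\varepsilon(m)\qquad\text{whenever }m\in[1,M)\text{ and }y\le\frac1{mL(m)} . \tag{15}$$

Now let $n\ge mL(m)$. There are three ranges of $y$.

- If $y\le1/n$, then (15) applies directly.
- If $1/n<y\le m/n$, put $m'=m/(ny)\in[1,m)$. Then $y\le1/(m'L(m'))$, so (15) and (1) give $\eta(y)\le C_1A(ny)^\kappa\varepsilon(m)$.
- If $y>m/n$, then $\eta(y)\le\varepsilon(1)\le Am^\kappa\varepsilon(m)\le A(ny)^\kappa\varepsilon(m)$.

In every case $\eta(y)\le C_1A\,(1+(ny)^\kappa)\,\varepsilon(m)$. By (2), the theorem holds with $C=C_1A(1+\Gamma(2+\kappa))$. ∎

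## Appendix D: Proof of Theorem 4

We work under $\mathcal H_1$; the other hypothesis follows by reflection. In this appendix,
$$F(t)=\mathbb P_1(S\le t),\qquad W(t)=\mathbb P_1(S\le t,\ X<0),\qquad \eta(F(t))=W(t)/F(t).$$
Lemma 1 with $Y_i=\mathbf 1\{X_i<0\}$ gives $\beta_n=\mathbb E\,\eta(B_n)$. We write $\phi$ and $Q$ for the standard normal density and upper tail.

*An averaging step.* A positive measurable function $\psi$ is *slowly varying* at zero if $\psi(ur)/\psi(r)\to1$ as $r\to0$, for each $u>0$. By [13, Theorems 1.2.1 and 1.5.6], this convergence is uniform for $u$ in compact subsets of $(0,\infty)$, and
$$\psi(r)/\psi(r')\le2\max(r/r',\,r'/r)^{1/2}$$
for all small $r,r'$. In particular, $r=o(\psi(r))$.

Suppose that $\eta(y)=\psi(\Delta_ny)$ whenever $\Delta_ny\le r_0$. Here $\psi$ is slowly varying, neither $\psi$ nor $r_0>0$ depends on $n$, and $\Delta_n/n\to0$. We claim that
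$$\beta_n\sim\psi(\Delta_n/n). \tag{16}$$
We may take $r_0$ small. By (2), $\mathbb P(\Delta_nB_n>r_0)\le2\Delta_n/(nr_0)=o(\psi(\Delta_n/n))$. By (2) and the quoted facts, the variable
$$\mathbf 1\{\Delta_nB_n\le r_0\}\ \psi(\Delta_nB_n)/\psi(\Delta_n/n)$$
tends to $1$ in probability and has bounded second moment. Its mean therefore tends to $1$, which proves (16).

*Part i).* Put $t=1/(\sigma x)$ and let $x\to\infty$. Without offsets,
$$W=Q(x+\mu),\qquad F=Q(x-\mu)+Q(x+\mu).$$
Hence $W/F\sim e^{-2\mu x}$ and $\log(1/F)=(x-\mu)^2/2+O(\log x)$. The latter gives $x=\mu+\sqrt{2\log(1/F)}+o(1)$. Thus $\eta(r)\sim\beta^*(1/r)$, which is slowly varying, and (16) applies with $\Delta_n=1$.

With uniform offsets, shift time so that their support is $[0,\Delta_n]$. For $t\le\inf_n\Delta_n$,
$$\Delta_nW=\int_x^\infty\frac{Q(y+\mu)}{\sigma y^2}\,dy,\qquad\Delta_n(F-W)=\int_x^\infty\frac{Q(y-\mu)}{\sigma y^2}\,dy .$$
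These integrals do not depend on $n$. By l'Hôpital's rule, they are asymptotic to $Q(x\pm\mu)/(\sigma x^3)$. So again $W/F\sim e^{-2\mu x}$, now with $x=\mu+\sqrt{2\log(1/(\Delta_nF))}+o(1)$. Therefore (16) applies with $\psi(r)\sim\beta^*(1/r)$.

*Part ii).* Center the offsets. Put $\chi(y)=\tau(\sigma y)/s$ and $t=-sz$, and let $z\to\infty$. A sensor with $|X|=\sigma y$ fires by time $t$ with probability
$$Q(z+\chi(y))=Q(z)\,e^{-z\chi(y)}\,\omega_z(y),$$
which defines $\omega_z$. The ratio $Q(z)/\phi(z)$ is decreasing and asymptotic to $1/z$. Hence $0<\omega_z(y)\le1$, and $\omega_z(y)\to1$ as $z,y\to\infty$. Set
$$h(y)=y^2/2+z\chi(y),\qquad J_\pm=\int_0^\infty e^{\pm\mu y-h(y)}\omega_z(y)\,dy .$$
Then $W/F=J_-/(J_++J_-)$.

The function $y/|\chi'(y)|$ increases continuously from $0$ to $\infty$. So $h$ has a unique minimizer $y_*=y_*(z)$, given by $y_*=z|\chi'(y_*)|$, and $y_*\to\infty$. Moreover,
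$$h''(y)=1+\frac{y_*\,\chi''(y)}{|\chi'(y_*)|}\ge1 .$$
Since $\chi''/|\chi'|\to0$, we have $\chi'(y_*+u)/\chi'(y_*)\to1$ uniformly for bounded $u$. Thus $h''(y_*+u)\to1+\rho$ uniformly for bounded $u$.

It follows that $h(y_*+u)-h(y_*)$ is at least $u^2/2$ and tends to $(1+\rho)u^2/2$. Dominated convergence gives
$$J_\pm\sim e^{\pm\mu y_*-h(y_*)}\int_{\mathbb R}e^{\pm\mu u-(1+\rho)u^2/2}\,du .$$
The two integrals on the right are equal, so $W/F\sim e^{-2\mu y_*(z)}$.

It remains to express $z$ through $F$. For every $c>0$,
$$\mathbb P_1(\tau\le sc)\,Q(z+c)\le F\le Q(z),$$
so $z=\sqrt{2\log(1/F)}+o(1)$. Implicit differentiation gives $0\le dy_*/dz\le|\chi'(y_*)|\to0$. Consequently
$$\eta(r)\sim\exp\big\{-2\mu\,y_*\big(\sqrt{2\log(1/r)}\,\big)\big\},$$
and this function is slowly varying. Apply (16) with $\Delta_n=1$, noting that $x_n=\sigma y_*(\sqrt{2\log n})$. ∎

## Appendix E: Proof of Theorem 5

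Put $d=(\theta_0+\theta_1)/\sigma$. Under either hypothesis, $|\ell(X)|$ is distributed as $d\,|\xi+d/2|$ with $\xi$ standard normal. The model is therefore symmetric, and
$$\varepsilon(m)\asymp\exp(-d\sqrt{2\log m}),\qquad m\ge1. \tag{17}$$
Condition (1) holds for every $\kappa>0$, because
$$d\sqrt{2\log m}-d\sqrt{2\log m'}\le d\sqrt{2\log(m/m')}\le\kappa\log(m/m')+\frac{d^2}{2\kappa}.$$
Also, $a(L)\asymp(\log L)^{-1/2}$ for $L\ge2$.

For $x\ge0$ let $n(x)=\min\{n\ge2:E_n^2\ge x\}$. Uniformly in $k\ge2$,
$$\sum_{n\ge k}\frac1{n(\log n)^{3/2}}\asymp(\log k)^{-1/2}.$$
Writing $E_n^2=\int_0^\infty\mathbf 1\{n\ge n(x)\}\,dx$ and exchanging sum and integral, we see that (11) is equivalent to
$$\int_0^\infty\frac{dx}{\sqrt{\log n(x)}}<\infty . \tag{18}$$

*Necessity.* Suppose $P_n\le e^{-E_n}$ for all large $n$. Use Theorem 2 with $\lambda=1/2$, so that $c=1/256$, and with $L(m)=n(8d^2\log m)$. For large $m$, the size $n=L(m)$ satisfies
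$$P_n\le\exp(-2d\sqrt{2\log m})\le\varepsilon(256m)/12,$$
by (17). Choose $m_0$ so large that this holds for $m\ge m_0$ and that $q(1/m_0)<\infty$. Then (8) with $M=\infty$ gives (18), after the substitution $x=8d^2\log m$.

*Sufficiency.* Suppose (11) holds, and take
$$L(m)=\max\big\{2,\ \sqrt{n(d^2\log m)}\big\}.$$
By (18), the integral $\mathcal I$ in Theorem 3 is finite for $M=\infty$.

Since $E_n$ is nondecreasing, $E_n^2/\sqrt{\log n}$ is at most a constant times the tail of the series (11), and so tends to zero. Put $m_n=\exp(E_n^2/d^2)$. For large $n$ we then have $m_n\le\sqrt n$. We also have $L(m_n)\le\sqrt n$, because $n(E_n^2)\le n$. Theorem 3 and (17) give
$$P_n\le C\varepsilon(m_n)=O(e^{-\sqrt2E_n}),$$
which is eventually below $e^{-E_n}$.

*The bound for every system.* Fix $\zeta>0$ and choose $m_0$ with $q(1/m_0)-q_0\le\zeta$. For a given $n$, take $\lambda=1/2$, $L\equiv n$ and $M=m_0e^{3\zeta/a(n)}$. The left side of (8) equals $3\zeta/2$, so (8) fails.

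Hence, for some $m\in[m_0,M)$, no integer satisfies (7). Our $n$ lies in $[2,mL(m)]$, so
$$P_n>\varepsilon(256m)/12\ge\varepsilon(256M)/12 .$$
By (17), $\log(1/P_n)\le(1+o(1))\,d\sqrt{6\zeta/a(n)}$. Since $a(n)\asymp(\log n)^{-1/2}$ and $\zeta$ is arbitrary, $\log(1/P_n)=o((\log n)^{1/4})$. ∎

## References

[1] P. Braca, S. Marano, and V. Matta, "Asymptotic properties of one-bit distributed detection with ordered transmissions," arXiv:1103.5142, 2011.

[2] R. S. Blum and B. M. Sadler, "Energy efficient signal detection in sensor networks using ordered transmissions," *IEEE Trans. Signal Process.*, vol. 56, no. 7, 2008.

[3] C. Rago, P. Willett, and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 32, no. 2, 1996.

[4] V. Shah, N. B. Mehta, and R. Yim, "Optimal timer based selection schemes," *IEEE Trans. Commun.*, vol. 58, no. 6, 2010.

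[5] R. Talak and N. B. Mehta, "Optimal timer-based best node selection for wireless systems with unknown number of nodes," *IEEE Trans. Commun.*, vol. 61, 2013.

[6] E.-M. El-Mhamdi and L.-N. Hoang, "On Goodhart's law, with an application to value alignment," arXiv:2410.09638, 2024.

[7] K. Peng and N. Garg, "Wisdom and foolishness of noisy matching markets," arXiv:2402.16771, 2024.

[8] B. Gnedenko, "Sur la distribution limite du terme maximum d'une série aléatoire," *Ann. of Math.*, vol. 44, 1943.

[9] C. Gui, Y. Shao, L. Li, J. Guo, and M. Wang, "Whether or where? Tail calibration signals finite-budget reward hacking in best-of-N selection," arXiv:2610.34375, 2026.

[10] X. Li, "Verifier noise is a temperature: Testing tilt predictions in finite-budget LLM-guided search," arXiv:2611.09699, 2026.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

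[12] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Economic Theory*, vol. 26, 2005.

[13] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.
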